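# High relative accuracy of a guarded parallel Kogbetliantz method on scaled matrices, without preprocessing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kogbetliantz method for the singular value decomposition (SVD) is studied on general real square matrices, with no preliminary triangularization. Under the parallel dynamic ordering, and under the classical one, the method can lose relative accuracy on a column scaling of a well-conditioned matrix, even if every step is correctly rounded. Two inexpensive guards repair this and preserve linear convergence. Assume relatively accurate rotations, no overflow or underflow, and a unit roundoff that is small compared with an inverse polynomial in the order and the number of steps. Then the guarded method satisfies an elementwise backward error bound on every input, with a polynomial constant and no growth factor. The bound implies rowwise and columnwise backward stability. It also implies high relative accuracy for one-sided scalings of well-conditioned matrices, and for two-sided scalings with a moderate scaled condition number, without knowledge of the scalings. In these cases the dynamic ordering needs $O(n\log(n\kappa_2/\varepsilon))$ parallel steps. The same backward bound holds for the unmodified classical Jacobi method on symmetric matrices, including indefinite ones.

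## 1 Introduction

The Kogbetliantz method [1, 2] reduces a real matrix $G$ of order $n\ge2$ to diagonal form by plane transformations from both sides. In step $k$, disjoint index pairs $(p,q)$ are chosen. The corresponding principal submatrices of order two, called pivots, are diagonalized independently. Their transformations are embedded into identities, giving $\mathsf U_k$ and $\mathsf V_k$. In exact arithmetic,

$$
G_{k+1}=\mathsf U_k^TG_k\mathsf V_k,\qquad U_{k+1}=U_k\mathsf U_k,\qquad V_{k+1}=V_k\mathsf V_k, \tag{1}
$$

where $G_0=G$ and $U_0=V_0=I$. The classical strategy takes the single pivot with the largest off-diagonal norm. The dynamic ordering [3, 4] keeps adding the largest pivot disjoint from those already taken, until it has $\lfloor n/2\rfloor$ of them.

The accuracy theory of the method, due to Matejaš and Hari [5, 6], concerns triangular matrices. A general matrix must therefore be factorized first. Novaković [7] asked whether some fully parallel variant is fast and accurate on general square matrices without that factorization, and named the dynamic ordering as a candidate. As a first step he refined the SVD of a full pivot.

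The obstacle at larger orders is that a well-scaled matrix may have badly scaled iterates. The bounds of Demmel and Veselić [8] for the positive definite and the one-sided Jacobi methods contain the worst scaled condition number of all iterates, which can be much larger than the initial one [9]. Detherage and Shah [10] control it in the positive definite setting by choosing pivots at random. Two-sided scalings and indefinite matrices are usually handled through a pivoted factorization [11–14], and the error bounds then depend on growth factors or on the conditioning of the factors. A survey is given in [15].

This paper answers Novaković's question. Let $\varepsilon$ be a fixed multiple of the unit roundoff, and let $K$ bound both $2n$ and the number of steps of the dynamic ordering. In the arithmetic model of Section 2, with $K^{12}\varepsilon$ sufficiently small, the following is proved.

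1. Two guards are added to (1). One skips small pivots. The other sometimes ignores a short row or column of a pivot when the rotations are computed. On any input on which the guarded method stops, its output $\Sigma=\operatorname{diag}(\sigma_i)$ satisfies
$$
G+\Delta G=U\Sigma V^T,\qquad |\Delta G|\le cK^{11}\varepsilon\,|U|\,\Sigma_\wedge\,|V|^T,\qquad (\Sigma_\wedge)_{ij}=\min\{\sigma_i,\sigma_j\}, \tag{2}
$$
with orthogonal $U$ and $V$ and an absolute constant $c$. Consequently, each element of $\Delta G$ is small relative to both its row and its column of $G$.
2. If $G=BD$ or $G=DB$ is nonsingular and $D$ is diagonal, the singular values have relative errors $O(K^{12}\varepsilon\kappa_2(B))$. For a two-sided scaling with the condition number $\chi$ from (13), the errors are $O(K^{14}\varepsilon\chi^2)$. Both statements assume that the error bound is small, and then $K=O(n\log(n\kappa_2(G)/\varepsilon))$ suffices.
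3. On a symmetric matrix under the classical strategy, neither guard ever acts. Jacobi's original method thus satisfies the same bounds, with $K\ge n^2$ bounding its number of rotations.

Neither guard can be omitted. Without one of them the method can fail even when each step is evaluated exactly and then rounded, so a more accurate SVD of order two cannot replace them.

The polynomial constants have not been optimized, and are too large to certify a computation of realistic size in double precision. They depend on the scaling of $G$ only through the number of steps, that is, through $\log\kappa_2(G)$.

Section 2 fixes the arithmetic model and proves auxiliary inequalities. Section 3 defines and analyzes the guarded method. Section 4 gives the counterexamples for the unguarded one, and Section 5 lists open questions.

## 2 Floating-point considerations

The arithmetic is binary, with $\mathfrak p$ significand bits and rounding to nearest. Overflow and underflow are assumed not to occur, as with the exponent–mantissa pairs of [7] when their exponents are unbounded. Absolute values of matrices and inequalities between them are elementwise. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and $\operatorname{off}(\cdot)$ is the Frobenius norm of the off-diagonal part. The relation $X\lesssim Y$ means $X\le cY$ for an absolute constant $c$.

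From now on, $G_k=(g_{ij}^{(k)})$ is the *computed* iterate. The blocks of $\mathsf U_k$ and $\mathsf V_k$ are *exactly* orthogonal. They diagonalize either a stored pivot or a copy of it with some elements replaced by zeros. Negative diagonal elements are allowed.

Each element of these blocks is assumed to be computed with a relative error $O(2^{-\mathfrak p})$. The usual analysis of inner products [18] then gives

$$
G_{k+1}=\widetilde G_k+E_k,\qquad \widetilde G_k=\mathsf U_k^TG_k\mathsf V_k,\qquad |E_k|\le\varepsilon\,|\mathsf U_k|^T|G_k||\mathsf V_k|, \tag{3}
$$

where $\varepsilon$ is a fixed multiple of $2^{-\mathfrak p}$. When the pivot itself is diagonalized, its new off-diagonal elements are stored as zeros. The comparisons that select and classify the pivots are assumed to be decided exactly.

The assumed accuracy has not been proved for the routine of [7], but it can be obtained along the lines suggested in the conclusions of that paper. For $\left[\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right]$, the left and the right angles satisfy

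$$
\tan2\phi=\frac{2(ac+bd)}{a^2+b^2-c^2-d^2},\qquad \tan2\psi=\frac{2(ab+cd)}{a^2+c^2-b^2-d^2}.
$$

Each sum can be evaluated with a small relative error, by splitting the products with a fused multiply-add and using doubly compensated summation [18, Sect. 4.3]. For angles in $[-\pi/4,\pi/4]$, the sine and the cosine are relatively well-conditioned functions of these tangents. The signs of the sums identify the vectors that belong to the larger singular value. If all four sums vanish, the matrix is a multiple of an orthogonal one, which serves as the left block, with the identity on the right.

The matrices $U_k$ and $V_k$ are the exact products from (1). Their computed counterparts differ from them by $O(k\sqrt n\,\varepsilon)$ in norm, when this quantity is small.

One elementary inequality is used twice. For real $a,b$ and $|v|,|w|\le1$,

$$
|av|+|bw|\le|av+bw|+2\min\{|a|,|b|\}. \tag{4}
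$$

The rounding errors will be measured by the following quantities. For a square matrix $A$ and $t>0$, let

$$
\ell_a(A,t)=\max_{v\ne0}\frac{|e_a^TAv|}{\sqrt{\|Av\|^2+t^2\|v\|^2}},\qquad
W(A)_{ab}=\sup_{t>0}\ t\,\ell_a(A,t)\,\ell_b(A^T,t). \tag{5}
$$

The number $\ell_a(A,t)^2$ is known as a ridge leverage score [19]. It measures how much of coordinate $a$ lies in the left singular directions whose singular values are about $t$ or larger. By (5), $\ell_a(A,t)$ is nonincreasing in $t$, and $t\ell_a(A,t)$ is nondecreasing.

**Lemma 2.1.** Let $A$ be of order $n$.

- (a) $W(A)_{ab}\le\min\{\|e_a^TA\|,\|Ae_b\|\}$.
- (b) $|A|\le2nW(A)$.
- (c) Let $A=UHV^T$ with $U,V$ orthogonal, and let row $i$ and column $i$ of $H$ have norms at most $\rho_i$. Then $W(A)\le|U|\,[\min\{\rho_i,\rho_j\}]\,|V|^T$.

*Proof.* The bound $\ell_a(A,t)\le\min\{1,\|e_a^TA\|/t\}$ gives (a).

For a singular triple $(\sigma_i,u_i,v_i)$ with $\sigma_i>0$, take $t=\sigma_i$ and $v=v_i$ in (5). This gives $\ell_a(A,\sigma_i)\ge|u_{ai}|/\sqrt2$, and likewise for $A^T$. Hence $|u_{ai}|\sigma_i|v_{bi}|\le2W(A)_{ab}$, and summing over $i$ proves (b).

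For (c), the triangle inequality gives $\ell_a(A,t)\le\sum_i|u_{ai}|\min\{1,\rho_i/t\}$. Combine this with its counterpart for $A^T$ and with $t\min\{1,\rho_i/t\}\min\{1,\rho_j/t\}\le\min\{\rho_i,\rho_j\}$. ∎

## 3 The SVD of general square matrices

Let $\tau_k=\operatorname{off}(G_k)$, and let $\Lambda_k$ be the diagonal part of $G_k$. For a pivot $P$, write $\omega(P)=\operatorname{off}(P)$. Any pivot strategy is allowed that, for a fixed $m\ge n$, selects disjoint pivots with

$$
\sum_P\omega(P)^2\ge\tau_k^2/m. \tag{6}
$$

The classical strategy satisfies (6) with $m=n^2$. The dynamic ordering satisfies it with $m=2n$. Indeed, every pair meets a selected pair whose $\omega$ is at least as large, and a selected pair meets $2n-3$ pairs.

### 3.1 The guarded step and its convergence

An index $i$ is *dominant* in step $k$ if $|g_{ii}^{(k)}|\ge64m\tau_k$. A pivot is dominant if at least one of its indices is.

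**Algorithm 1** (the guarded Kogbetliantz method). For $k=0,1,\ldots$:

1. If $\tau_k\le\varepsilon\min_i|g_{ii}^{(k)}|$, stop and return the values $|g_{ii}^{(k)}|$.
2. Select disjoint pivots that satisfy (6).
3. *First guard.* Drop every pivot with $\omega(P)<\tau_k/m$.
4. *Second guard.* Make a copy $P^\circ$ of each remaining pivot $P$. If $P$ is not dominant, set to zero each row and each column of $P^\circ$ whose norm in $P$ is below $\omega(P)/2$.
5. Compute the transformations that diagonalize the matrices $P^\circ$, and apply them to $G_k$ as in (3).

The second guard changes only the rotations and deletes nothing from $G_k$. Thresholds like the first guard go back to Pope and Tompkins [16]. Incomplete annihilation was used for other purposes in [2, 17].

Fix a run of $N\ge1$ steps, which need not have stopped. In Sections 3.1–3.3 it is assumed that

$$
K\ge\max\{m,N\},\qquad K^{12}\varepsilon\le c_0, \tag{7}
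$$

where $c_0>0$ is a sufficiently small absolute constant. Note that $\tau_k>0$ for $k<N$.

Since $\|P\|_F\ge\omega(P)$, at most one row and one column of $P$ are zeroed. Therefore $\|P-P^\circ\|_F^2\le\omega(P)^2/2$, and the exact step at least halves $\omega(P)^2$. The dropped pivots contribute at most $n\tau_k^2/(2m^2)\le\tau_k^2/(2m)$ to (6). Hence

$$
\operatorname{off}(\widetilde G_k)^2\le\bigl(1-1/(4m)\bigr)\tau_k^2. \tag{8}
$$

Both before and after the exact step, the sorted magnitudes of a pivot's diagonal are within $\tau_k$ of its singular values. Exchanging the names of its two indices in all later iterates does not affect the theorems below. It can thus be assumed that the diagonal elements $\tilde g_{ii}$ of $\widetilde G_k$ satisfy

$$
\bigl||\tilde g_{ii}|-|g_{ii}^{(k)}|\bigr|\le2\tau_k. \tag{9}
$$

Whenever step $k$ is discussed, $t_i$ stands for $\max\{|g_{ii}^{(k)}|,\tau_k\}$. Let $\gamma_k$ be the largest ratio $\tau_k/t_i$ over the dominant indices, or zero if there are none. All assumptions are symmetric under transposition, so each statement below also has a transposed version.

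**Lemma 3.1.** For $k<N$ the following holds.

- (a) $\tau_{k+1}\le(1-1/(10m))\tau_k$.
- (b) $\|E_ke_j\|\le12\varepsilon t_j$, $\ t_i|(\mathsf V_k)_{ij}|\le8t_j$, and $\|G_le_j\|\le5t_j$ for $l\in\{k,k+1\}$. If $t_i>8\tau_k$, then $|g_{ii}^{(k+1)}|\ge t_i/2$.
- (c) $\sum_{k<N}\gamma_k^2\le1/256$.

*Proof.* The matrices $|\mathsf U_k|$ and $|\mathsf V_k|$ have norms at most $\sqrt2$. In the bound (3), the diagonal of $G_k$ reaches off-diagonal positions only inside the pivots. For dominant pivots, $E_k$ vanishes in those positions. So $\operatorname{off}(E_k)\le2\varepsilon(1+64m\sqrt n)\tau_k$, and (a) follows from (7) and (8).

By (4), $|G_k||\mathsf V_k|\le|G_k\mathsf V_k|+2|G_k|$. Here $\|G_ke_j\|\le2t_j$, and (9) gives $\|G_k\mathsf V_ke_j\|=\|\widetilde G_ke_j\|\le4t_j$. Column $j$ of $|G_k||\mathsf V_k|$ thus has norm at most $8t_j$. Together with (3) and (9), this proves all of (b).

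By (9) and (b), a dominant diagonal element loses at most the fraction $1/(32m)+12\varepsilon\le1/(30m)$ of its magnitude in one step. By (a), its index stays dominant, and $\tau_k/|g_{ii}^{(k)}|$ is multiplied by at most $1-1/(15m)$. Each index therefore contributes at most $15m/(64m)^2$ to the sum in (c), and there are $n\le m$ indices. ∎

### 3.2 The accumulated transformations

Let $A_k=U_kG_kV_k^T$, so that $A_0=G$ and $A_k-G$ is the backward error after $k$ steps. Fix a row index $a$, and let $x_k=U_k^Te_a$. This unit vector describes how the original row $a$ is spread over the rows of $G_k$. Let $\alpha_k$ be the index of an element of $x_k$ of the largest magnitude, and let $\delta_k$ be the norm of the remaining elements. Then $\delta_0=0$.

The aim is to show that a row with a small leverage score is hardly mixed with the others. Define

$$
s_l(t)=\ell_a(A_l,t),\qquad s(t)=\max_{k<N}\ \max_{l\in\{k,k+1\}}s_l(\max\{t,\tau_k\}),\qquad f(t)=t\,s(t).
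$$

The function $s$ is nonincreasing and $f$ is nondecreasing. Take $v=V_le_j$ and $t=t_j$ in (5), and use Lemma 3.1(b). For $l\in\{k,k+1\}$ this gives

$$
|x_l^TG_le_j|\le6f(t_j). \tag{10}
$$

Suppose that the principal submatrix of $G_l$ on an index set $\mathcal I$ is diagonal, and that the part of $x_l$ outside $\mathcal I$ has norm at most $\delta$. Then (10) implies

$$
|x_{l,i}\,g_{ii}^{(l)}|\le6f(t_i)+\delta\tau_k,\qquad i\in\mathcal I. \tag{11}
$$

The next lemma is where the two guards do their work.

**Lemma 3.2.** For $k<N$, $\ \max\{\delta_k,\delta_{k+1}\}\lesssim K^{5/2}s(\tau_k)$.

*Proof.* Each step belongs to one of three cases.

*Case 1: $\alpha_k$ lies in a dominant pivot $(p,q)$, with $p$ dominant.* This pivot is diagonalized. So (11) applies with $l=k+1$, $\mathcal I=\{p,q\}$, and $\delta=\delta_k$. Since $|g_{pp}^{(k+1)}|\ge t_p/2$, it gives $|x_{k+1,p}|\le12s(\tau_k)+2\gamma_k\delta_k$. Hence

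$$
\delta_{k+1}^2\le1-x_{k+1,q}^2\le\delta_k^2+x_{k+1,p}^2\le(1+8\gamma_k^2)\delta_k^2+288\,s(\tau_k)^2.
$$

*Case 2: $\alpha_k$ lies in no executed pivot, or in a non-dominant pivot with a zeroed row.* A nonzero matrix of order two with a zero row has signed coordinate vectors as its left singular vectors. The magnitude $|x_{k,\alpha_k}|$ therefore reappears in $x_{k+1}$, and $\delta_{k+1}\le\delta_k$.

The values $s(\tau_k)$ do not decrease with $k$. By Lemma 3.1(c), it follows that $\delta_{k+1}\le18\sqrt N\,s(\tau_k)$ as long as only these two cases have occurred.

*Case 3: $\alpha_k$ lies in a non-dominant pivot with no zeroed row.* Consider the first such step. By the two guards, row $\alpha=\alpha_k$ of the pivot has norm at least $\tau_k/(2m)$. Some column $j$ of the pivot thus has $|g_{\alpha j}^{(k)}|\ge\tau_k/(3m)$, while $t_j\le64m\tau_k$. From (10) and Lemma 3.1(b),

$$
(1-\delta_k)\frac{\tau_k}{3m}\le|x_{k,\alpha}g_{\alpha j}^{(k)}|\le6f(t_j)+5\delta_kt_j\le64m\tau_k\bigl(6s(\tau_k)+5\delta_k\bigr).
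$$

Since $\delta_k\le18\sqrt N\,s(\tau_k)$, this shows that $1\lesssim m^2\sqrt N\,s(\tau_k)$. The claim then holds in this step and in all later ones, because every $\delta_l$ is at most one. ∎

The elements of $x_k$ that face large diagonal elements satisfy a bound at their own scale.

**Lemma 3.3.** Let $k<N$ and $t_i>8\tau_k$. Then $|x_{l,i}|\lesssim K^{9/2}s(t_i)$ for $l\in\{k,k+1\}$.

*Proof.* Fix $t\ge\tau_{N-1}$. Let $\mathcal C$ be the map that replaces each singular value $\sigma$ of a matrix by $\min\{\sigma,t\}$. It is the projection onto the convex set $\{X:\|X\|\le t\}$ in the Frobenius norm, so it is nonexpansive in that norm. Put

$$
F_l=\|x_l^T\mathcal C(\Lambda_l)\|=\Bigl(\sum_i\varphi_{l,i}^2\Bigr)^{1/2},\qquad \varphi_{l,i}=|x_{l,i}|\min\{|g_{ii}^{(l)}|,t\}.
$$

Let $k_0$ be the first index with $\tau_{k_0}\le t$. It suffices to prove $F_l\lesssim K^{9/2}f(t)$ for $k_0\le l\le N$. The choice $t=t_i$ then gives the lemma, since $|g_{ii}^{(l)}|\ge t_i/2$.

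For any step $k\ge k_0$, any $l\in\{k,k+1\}$, and any $i$,

$$
|x_{l,i}g_{ii}^{(l)}|\lesssim K^{7/2}f(t_i)\quad\Longrightarrow\quad\varphi_{l,i}\lesssim K^{7/2}f(t). \tag{12}
$$

If $t_i\le8t$, this follows from $f(t_i)\le8f(t)$. Otherwise $|g_{ii}^{(l)}|\ge t_i/2$, so $|x_{l,i}|\lesssim K^{7/2}s(t_i)\le K^{7/2}s(t)$.

By (11) and Lemma 3.2, the premise of (12) holds for $i=\alpha_l$. Also, either $k_0=0$ and $\delta_{k_0}=0$, or $\delta_{k_0}\lesssim K^{5/2}s(\tau_{k_0-1})\le K^{5/2}s(t)$. Thus $F_{k_0}\lesssim K^{7/2}f(t)$.

Now take a step $k\ge k_0$. Let $\mathcal I$ be the executed pivot pair containing $\alpha_k$, or $\{\alpha_k\}$ if there is none. The premise of (12) holds for $l=k+1$ and every $i\in\mathcal I$. For a singleton or a dominant pivot, this follows from (11) and Lemma 3.2. For a non-dominant pivot, either $i=\alpha_{k+1}$, or

$$
|x_{k+1,i}g_{ii}^{(k+1)}|\le320m\tau_k\delta_{k+1}\lesssim K^{7/2}f(\tau_k).
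$$

It remains to treat the indices outside $\mathcal I$. Let $z$ be $x_k$ with the elements in $\mathcal I$ zeroed. Then $\|z\|\le\delta_k$, and $z'=\mathsf U_k^Tz$ is $x_{k+1}$ with those elements zeroed. The diagonal part $\widetilde\Lambda$ of $\widetilde G_k$ satisfies $\|\mathsf U_k\widetilde\Lambda\mathsf V_k^T-\Lambda_k\|_F\le2\tau_k$. Therefore

$$
\|z'^T\mathcal C(\widetilde\Lambda)\|=\|z^T\mathcal C(\mathsf U_k\widetilde\Lambda\mathsf V_k^T)\|\le F_k+2\delta_k\tau_k.
$$

By (9) and Lemma 3.1(b), $|g_{ii}^{(k+1)}|\le(1+12\varepsilon)|\tilde g_{ii}|+\tau_k$. Moreover, $\delta_k\tau_k\lesssim K^{5/2}f(t)$. Adding the parts inside and outside $\mathcal I$ gives

$$
F_{k+1}\le(1+12\varepsilon)F_k+O(K^{7/2})f(t).
$$

There are at most $K$ steps, which completes the proof. ∎

The rounding errors of step $k$ reach row $a$ through the vector $\xi=|\mathsf U_k||x_{k+1}|$. Note that $\xi\ge|x_k|$.

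**Lemma 3.4.** Let $k<N$ and $\alpha=\alpha_k$. Then $\xi_\alpha\le\sqrt2\,|x_{k,\alpha}|$, and

$$
\xi_i\lesssim K^{9/2}s(t_i)\quad(i\ne\alpha),\qquad\qquad \xi^T|G_k|e_j\lesssim K^{9/2}f(t_j)\quad(1\le j\le n).
$$

*Proof.* The bound on $\xi_\alpha$ is the Cauchy–Schwarz inequality within the block of $\alpha$.

Let $i\ne\alpha$. If $i$ is in no pivot, then $\xi_i=|x_{k,i}|$. If it is in the pivot $(p,q)$, then (4) gives

$$
\xi_i\le|x_{k,i}|+2\min\{|x_{k+1,p}|,|x_{k+1,q}|\}.
$$

In both cases $\xi_i\le\delta_k+2\delta_{k+1}\lesssim K^{5/2}s(\tau_k)$. This suffices if $t_i\le8\tau_k$, since then $s(\tau_k)\le8s(t_i)$. Otherwise use $\xi_i\le|x_{k,i}|+2|x_{k+1,i}|$ and Lemma 3.3.

Separating the diagonal element of column $j$ from the others now gives

$$
\sum_{i\ne\alpha}\xi_i|g_{ij}^{(k)}|\lesssim K^{9/2}f(t_j)+\sqrt n\,K^{5/2}f(\tau_k)\lesssim K^{9/2}f(t_j).
$$

By (10), $|x_{k,\alpha}g_{\alpha j}^{(k)}|$ is at most this sum plus $6f(t_j)$, which bounds the remaining term. ∎

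### 3.3 The backward error

The function $s$ involves all the matrices $A_l$. It can be replaced by a single leverage score, because errors made after $\tau_k$ has fallen below $t$ barely change the score at level $t$.

**Lemma 3.5.** For all $t>0$, $\ s(t)\le2\min\{s_{N-1}(t),s_N(t)\}$.

*Proof.* Let $k<N$ and $t\ge\tau_k$. Put $\nu(v)=(\|\widetilde G_kv\|^2+t^2\|v\|^2)^{1/2}$. Then

$$
s_k(t)=\max_{v\ne0}|x_{k+1}^T\widetilde G_kv|/\nu(v),
$$

and $s_{k+1}(t)$ is the same expression with $\widetilde G_k+E_k$ in place of $\widetilde G_k$ throughout.

Let $T=\operatorname{diag}(\max\{t_j,t\})$. By (8) and (9), $\|Tv\|\le\|\widetilde G_kv\|+3t\|v\|$, so $\|Tv\|_1\lesssim\sqrt n\,\nu(v)$. The denominator therefore changes by at most

$$
\|E_kv\|\le12\varepsilon\|Tv\|_1\lesssim\varepsilon\sqrt n\,\nu(v).
$$

For the numerator, observe that $f(t_i)|(\mathsf V_k)_{ij}|\le8f(t_j)$. This follows from the monotonicity of $f$ if $t_i\le t_j$, and otherwise from that of $s$ and Lemma 3.1(b). Also, $f(t_j)\le s(t)T_{jj}$. Each column of $\mathsf V_k$ has at most two nonzero elements, so Lemma 3.4 gives

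$$
|x_{k+1}^TE_kv|\le\varepsilon\,\xi^T|G_k||\mathsf V_k||v|\lesssim\varepsilon K^{9/2}s(t)\|Tv\|_1\lesssim\varepsilon K^5s(t)\nu(v).
$$

By (7), it follows that $|s_{k+1}(t)-s_k(t)|\le s(t)/(2N)$ whenever $t\ge\tau_k$.

Now let $t>0$ be arbitrary, and let $l\in\{k,k+1\}$, $L\in\{N-1,N\}$, and $t'=\max\{t,\tau_k\}$. The last estimate applies at level $t'$ to every step between $l$ and $L$. Hence

$$
s_l(t')\le s_L(t')+s(t')/2\le s_L(t)+s(t)/2.
$$

Maximizing over $k$ and $l$ proves the lemma. ∎

**Theorem 3.6.** Let $N\ge1$ steps of Algorithm 1 be performed on any real square matrix $G$, in the model of Section 2 and under (7). There is an absolute constant $c_1$ such that, with $\eta=c_1K^{11}\varepsilon$,

$$
|A_N-G|\le\eta\,W(A_L)\qquad\text{for }L=N-1\text{ and for }L=N.
$$

If the algorithm stops at $G_N$, let $\sigma_i=|g_{ii}^{(N)}|$ and $(\Sigma_\wedge)_{ij}=\min\{\sigma_i,\sigma_j\}$. Then

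$$
G+\Delta G=U_N\Lambda_NV_N^T,\qquad|\Delta G|\le3\eta\,|U_N|\,\Sigma_\wedge\,|V_N|^T.
$$

*Proof.* Fix a position $(a,b)$, and let $w=W(A_L)_{ab}$. For column $b$, let $y_k=V_k^Te_b$, $\beta_k$, $\zeta$, and $s'$ be the counterparts of $x_k$, $\alpha_k$, $\xi$, and $s$. By Lemma 3.5, $t\,s(t)s'(t)\le4w$ for all $t$. From (3),

$$
|(A_{k+1}-A_k)_{ab}|=|x_{k+1}^TE_ky_{k+1}|\le\varepsilon\sum_{i,j}\xi_i|g_{ij}^{(k)}|\zeta_j.
$$

By Lemma 3.4 and its transposed version, the terms with $j\ne\beta_k$ add up to at most

$$
O(K^9)\sum_jf(t_j)s'(t_j)\lesssim K^{10}w.
$$

The same bound holds for the terms with $i\ne\alpha_k$.

Only the term with $(i,j)=(\alpha_k,\beta_k)$ is left. It is at most $2|x_{k,i}\,g_{ij}^{(k)}\,y_{k,j}|$. That product is one term of $x_k^TG_ky_k=(A_k)_{ab}$, and all the other terms have just been bounded. Therefore

$$
|(A_{k+1}-A_k)_{ab}|\le2\varepsilon|(A_k)_{ab}|+O(K^{10})\varepsilon w.
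$$

Let $M=\max_{k\le N}|(A_k)_{ab}|$. Lemma 2.1(b) gives $M\le2nw+2N\varepsilon M+O(K^{11})\varepsilon w$, and so $M\lesssim nw$. Summing over the steps proves the first claim.

If the algorithm stops, row $i$ and column $i$ of $G_N$ have norms at most $2\sigma_i$. Lemma 2.1(c) then gives $W(A_N)\le2|U_N|\Sigma_\wedge|V_N|^T$. The stopping test also gives $|G_N-\Lambda_N|\le\varepsilon\Sigma_\wedge$. Adding the two errors proves the second claim, with $c_1\ge1$. ∎

Moving the signs of $\Lambda_N$ into $U_N$ yields (2). From here on, $c_0$ is taken so small that $n\eta\le1/2$.

**Corollary 3.7.** Under the assumptions of Theorem 3.6,

$$
|(A_N-G)_{ab}|\le3\eta\min\{\|e_a^TG\|,\|Ge_b\|\}.
$$

If the algorithm stops at $G_N$, the same bound holds for $\Delta G$.

*Proof.* By Theorem 3.6 and Lemma 2.1(a), each row or column of $A_N-G$ has norm at most $\sqrt n\,\eta$ times that of the corresponding row or column of $A_N$. The rows and columns of $A_N$ are thus at most twice as long as those of $G$. This proves the bound with $2\eta$.

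Discarding the off-diagonal part adds at most $\tau_N\le2\varepsilon\sigma_{\min}(A_N)$ to each element. No row or column of $A_N$ is shorter than $\sigma_{\min}(A_N)$, and $4\varepsilon\le\eta$. ∎

### 3.4 Relative accuracy of the singular values

Let $G=D_rBD_c$ be nonsingular, with positive diagonal matrices $D_r$ and $D_c$, and with $\|B\|=1$. For an SVD of $G$ with triples $(\sigma_i,u_i,v_i)$, define

$$
\chi=\max_{i,j}\frac{\|D_ru_i\|\,\|D_cv_j\|}{\max\{\sigma_i,\sigma_j\}}\ge1. \tag{13}
$$

This is the least constant such that $|u_i^TD_r F D_cv_j|\le\chi\|F\|\max\{\sigma_i,\sigma_j\}$ for all $F$, $i$, and $j$. For $i=j$, the quotient in (13) is the relative condition number of a simple $\sigma_i$ under perturbations of $B$.

**Lemma 3.8.** Let $A=D_r(B+F)D_c$ with $\|F\|\le1/(4n\chi)$. Then

$$
W(A)_{ab}\le6n\chi\,(D_r)_{aa}(D_c)_{bb},\qquad\bigl|\ln(\sigma_i(A)/\sigma_i(G))\bigr|\le8n\chi\|F\|.
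$$

*Proof.* Fix $t>0$, and put

$$
M(A)=\begin{bmatrix}tI&A\\-A^T&tI\end{bmatrix},\qquad S=\begin{bmatrix}\lambda D_r&0\\0&\lambda^{-1}D_c\end{bmatrix}.
$$

The diagonal blocks of $M(A)^{-1}$ are $t(AA^T+t^2I)^{-1}$ and $t(A^TA+t^2I)^{-1}$. So the norms of the diagonal blocks of $SM(A)^{-1}S$ have the geometric mean

$$
\Phi(A,t)=t\,\|D_r(AA^T+t^2I)^{-1/2}\|\,\|D_c(A^TA+t^2I)^{-1/2}\|.
$$

Expanding in the singular vectors of $G$ gives

$$
\Phi(G,t)\le n\max_{i,j}\frac{t\,\|D_ru_i\|\,\|D_cv_j\|}{\max\{\sigma_i,t\}\max\{\sigma_j,t\}}\le n\chi.
$$

The off-diagonal blocks of $SM(G)^{-1}S$ have norms at most $\sum_i\|D_ru_i\|\|D_cv_i\|/\sigma_i\le n\chi$. Choose $\lambda>0$ so that its diagonal blocks have equal norms. Then $\|SM(G)^{-1}S\|\le2n\chi$. Since $\|S^{-1}(M(A)-M(G))S^{-1}\|=\|F\|$, a Neumann series gives $\|SM(A)^{-1}S\|\le4n\chi$. Thus $\Phi(A,t)\le4n\chi$ for every $t$.

By (5), $\ell_a(A,t)\le(D_r)_{aa}\|B+F\|\,\|D_c(A^TA+t^2I)^{-1/2}\|$, and similarly for $A^T$. As $\|B+F\|\le9/8$, the first claim follows.

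For a singular triple $(\sigma,u,v)$ of $A$ with $\sigma>0$,

$$
\|D_ru\|\,\|D_cv\|\le2\sigma\Phi(A,\sigma)\le8n\chi\sigma.
$$

This holds for every matrix on the segment from $G$ to $A$. Along the segment, each ordered singular value is piecewise analytic, with derivative $u^TD_rFD_cv$ for a pair of its singular vectors. Its logarithmic derivative is therefore at most $8n\chi\|F\|$ in magnitude, and integration proves the second claim. ∎

**Theorem 3.9.** Let $G$ be nonsingular, and put $K=\lceil10m\ln(4\sqrt n\,\kappa_2(G)/\varepsilon)\rceil$. Let $\varrho$ be either of the following:

- $\varrho=K^{12}\kappa_2(B)$, for any factorization $G=BD$ or $G=DB$ with $D$ diagonal;
- $\varrho=K^{14}\chi^2$, for any factorization $G=D_rBD_c$ as in (13).

If $\varrho\varepsilon$ is below a sufficiently small absolute constant, then Algorithm 1, in the model of Section 2, stops after at most $K$ steps. Its sorted outputs $\hat\sigma_i$ satisfy

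$$
|\hat\sigma_i-\sigma_i(G)|\lesssim\varrho\varepsilon\,\sigma_i(G),\qquad1\le i\le n.
$$

*Proof.* Consider any iterate $G_N$ with $N\le K$. Its singular values are those of $A_N$.

If $G=BD$, then $A_N=(I+X)G$ with $X=(A_N-G)D^{-1}B^{-1}$. Corollary 3.7 gives $\|X\|\le3n\eta\kappa_2(B)$, and $\|X\|$ bounds the relative change of every singular value. The case $G=DB$ follows by transposition.

In the two-sided case, write $A_N=D_r(B+F^{(N)})D_c$, where $F^{(0)}=0$. Suppose that $\|F^{(N-1)}\|\le1/(4n\chi)$. Theorem 3.6 with $L=N-1$ and Lemma 3.8 give $\|F^{(N)}\|\le6n^2\chi\eta$. This is again at most $1/(4n\chi)$, because $\varrho\varepsilon$ is small. By induction, Lemma 3.8 applies to $A_N$, and bounds the relative changes by $O(n^3\chi^2\eta)$.

In both cases the relative changes are $O(\varrho\varepsilon)$, and in particular $\sigma_n(G_N)\ge\sigma_n(G)/2$. If $G_K$ is reached, Lemma 3.1(a) gives $\tau_K\le\varepsilon\sigma_n(G)/4$. Then

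$$
\min_i|g_{ii}^{(K)}|\ge\sigma_n(G_K)-\tau_K\ge\sigma_n(G)/4,
$$

so the algorithm stops. Finally, if it stops at $G_N$, then $|\hat\sigma_i-\sigma_i(G_N)|\le\tau_N\le\varepsilon\hat\sigma_i$. ∎

The algorithm does not use the factorization of $G$, so the most favorable one can be chosen in Theorem 3.9. The next lemma gives a concrete class of matrices with a moderate $\chi$.

**Lemma 3.10.** Let the diagonals of $D_r$ and $D_c$ be nonincreasing. If every leading principal submatrix of $B$ has an inverse of norm at most $\mu$, then $\chi\le9\mu^2$.

*Proof.* Given $t>0$, let $k$ be the number of diagonal elements of $D_rD_c$ that are at least $t$. There are $\rho_r,\rho_c>0$ with $\rho_r\rho_c=t$ that weakly separate the first $k$ diagonal elements of $D_r$ and $D_c$, respectively, from the others.

Let $\|v\|=1$ and $\|Gv\|\le t$, and put $w=D_cv$. The last $n-k$ elements of $w$ have norm at most $\rho_c$, and so do the first $k$ elements of $Bw$. The first $k$ elements of $w$ thus have norm at most $2\mu\rho_c$. Since $\mu\ge1$, it follows that $\|D_cv\|\le3\mu\rho_c$.

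Likewise, $\|D_ru\|\le3\mu\rho_r$ if $\|u\|=1$ and $\|G^Tu\|\le t$. Now take $t=\max\{\sigma_i,\sigma_j\}$. ∎

After a symmetric permutation, which does not change $\chi$, this covers the scaled diagonally dominant matrices $D(J+\Omega)D$. Here $J$ is a diagonal sign matrix and $\|\Omega\|<1$, and one can take $\mu=(1+\|\Omega\|)/(1-\|\Omega\|)$. Unlike in [5], the matrix need not be triangular.

### 3.5 A symmetric input matrix

For a symmetric $G$, take $\mathsf V_k=\mathsf U_k$ and store the iterates as symmetric matrices. The usual formulas for a Jacobi rotation already have the accuracy required in Section 2, since $\tan2\phi=2b/(a-d)$ is computed with a small relative error.

**Corollary 3.11.** Let the unmodified classical Jacobi method, with the stopping test of Algorithm 1, be applied to a real symmetric matrix. Then Theorem 3.6, Corollary 3.7, and Theorem 3.9 hold under their stated assumptions, with $m=n^2$ and a symmetric backward error. The error bound of Theorem 3.9 also holds for the eigenvalues, with their signs.

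*Proof.* The classical pivot has $\omega(P)\ge\tau_k/n$, so the first guard does not act. Each row and column of a symmetric pivot has norm at least $\omega(P)/\sqrt2$, so the second does not act either.

The magnitude of an eigenvalue is a singular value, with the eigenvector as its singular vector up to sign. In the proof of Theorem 3.9, the singular value bounds hold along the whole symmetric segment from $G$ to $A_N$. The derivative argument of Lemma 3.8 thus applies to the ordered eigenvalues in the two-sided case. In the one-sided case it applies as well, since on the segment $A_\vartheta=(I+\vartheta X)G$ an eigenpair $(\lambda,v)$ gives $\lambda'=\lambda\,v^TX(I+\vartheta X)^{-1}v$. At termination, the sorted diagonal is within $\tau_N$ of the eigenvalues of $G_N$. ∎

## 4 Failure of the unguarded method

Call a step *ideal* if the SVDs of its pivots and both updates are computed exactly, and only the resulting matrix is rounded, element by element. The larger singular value of each pivot is placed first, as in [7]. Ideal steps satisfy (3).

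Each theorem below gives two inputs with different singular values that lead to the same iterate. No continuation from that iterate can be accurate for both. In this section, $\theta$ is a sufficiently small power of two.

**Theorem 4.1.** In any precision, there are two matrices $BD$ of order four, with $D$ diagonal and $\kappa_2(B)\le13$, that have the same iterate after one ideal step under the dynamic ordering. For one of them, some computed singular value has a relative error above $8\%$. The second guard alone does not prevent this.

*Proof.* For $\lambda\in\{1,2\}$, let

$$
G=\begin{bmatrix}0&1&0&0\\0&\theta&\theta&\theta\\2&1&0&\lambda\theta\\1&0&0&0\end{bmatrix}=B\operatorname{diag}(1,1,\theta,\theta).
$$

Direct inversion gives $\|B\|_F\|B^{-1}\|_F\le13$.

The selected pivots are $(1,3)$ and $(2,4)$, and the second guard changes neither. Up to signs, the first exchanges two rows, and the second rotates columns 2 and 4 by $\pi/4$. After the exact step, $\lambda$ occurs only in the elements $(1\pm\lambda\theta)/\sqrt2$. For small $\theta$, both round to the same number as the irrational $1/\sqrt2$.

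The two iterates thus coincide, although $|\det G|=\lambda\theta^2$. Since $(1.08/0.92)^4<2$, no four numbers approximate the singular values of both inputs to within $8\%$. ∎

The first guard never acts under the classical strategy. The next theorem therefore shows that the second guard is needed as well. Its mechanism resembles Wilkinson's example of growth in Gaussian elimination [18].

**Theorem 4.2.** Let $\mathfrak p\ge24$ and $n=14\mathfrak p$. There are two column scalings of matrices of order $n$ with condition numbers at most $6n$ that have the same iterate after $n-3$ ideal steps under the classical strategy. Their smallest singular values differ by a factor of at least $1.9$.

*Proof.* Choose floating-point numbers $2\ge d_1>\dots>d_{n-1}\ge1$. For $\lambda\in\{n,2n\}$, let

$$
B=\begin{bmatrix}C&b\\r^T&\lambda\end{bmatrix},\qquad b=\tfrac12(1,\dots,1)^T,\qquad r^T=(\theta,\dots,\theta,-\tfrac12,0,0).
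$$

Here $C_{ii}=d_i$, $C_{ij}=\frac12\operatorname{sign}(j-i)$ for $|i-j|\ge3$, and the other elements of $C$ are zero. Let $G=\Pi B\operatorname{diag}(1,\dots,1,\theta)$, where the permutation $\Pi$ moves the first row to the bottom. In the rest of the proof, $O(\cdot)$ refers to $\theta\to0$ with $n$ fixed.

*The inputs.* The symmetric part of $C$ is at least $I$, and $\|b\|+\|r\|\le\sqrt n$. Hence $v^TBv\ge\|v\|^2/2$ for all $v$. Since $\|B\|\le3n$, it follows that $\kappa_2(\Pi B)\le6n$.

As $\theta\to0$, the $n-1$ largest singular values of $G$ tend to positive limits independent of $\lambda$. Moreover, $\det B=(\lambda-r^TC^{-1}b)\det C$, and $|r^TC^{-1}b|\le\sqrt n/3$. The ratio of the two smallest singular values therefore exceeds $1.9$ for small $\theta$.

*The iterates.* Before the $p$th step, $1\le p\le n-3$, the iterate has the following form, up to the signs of its rows and columns:

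- its rows correspond to those of $B$ in the order $1,\dots,p-1,p+1,\dots,n,p$;
- its first $n-1$ columns agree with those of $B$ up to $O(\theta^2)$;
- its last column is $\theta c$, where $c=O(1)$ is indexed by the rows of $B$.

This holds initially. Assume that it holds before the $p$th step. As $\theta\to0$, the pair $(p,n)$ has off-diagonal norm $d_p$. The pairs $(i,i+1)$ with $p\le i\le n-2$ have $d_{i+1}<d_p$, and all other pairs have at most $1/\sqrt2$. So the selected pivot is $(p,n)$, and it equals

$$
\begin{bmatrix}O(\theta^2)&\theta c_{p+1}\\d_p+O(\theta^2)&\theta c_p\end{bmatrix}.
$$

Its left transformation is a signed exchange up to $O(\theta^2)$, and its right angle is $\theta c_p/d_p+O(\theta^3)$. The stated form is thus preserved, and for $i\ne p$,

$$
c_i\leftarrow\operatorname{fl}\bigl(c_i-B_{ip}c_p/d_p+O(\theta^2)\bigr), \tag{14}
$$

where $\operatorname{fl}$ denotes rounding.

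*Growth.* Let $\hat c_p$ be the value of $c_p$ when it is used in (14). Put $S_p=2+\sum_{j\le p}\hat c_j$, with $S_p=2$ for $p\le0$. For $p<i<n$, the coefficient $-B_{ip}$ is $1/2$ if $i\ge p+3$, and zero otherwise. There is no cancellation, so

$$
\hat c_p\ge(1-2^{-\mathfrak p})^n\Bigl(\frac12+\frac14\sum_{j\le p-3}\hat c_j\Bigr)-O(\theta^2)\ge\frac{S_{p-3}}5.
$$

Hence $S_p\ge S_{p-1}+S_{p-3}/5$, and by induction $S_p\ge2\cdot1.15^p$. Since $1.15^5>2$, the quotient $q=\hat c_{n-3}/(2d_{n-3})$ satisfies

$$
q\ge2^{(n-6)/5}/10>3n\,2^{2\mathfrak p+2}. \tag{15}
$$

*Loss of $\lambda$.* The last row of $B$ is not a pivot row in these steps, so no other row depends on $\lambda$. For $p<n-3$, its two affected elements, $\theta$ and $\lambda\theta$, change by $O(\theta^2)$ and are rounded back to their old values. For $p=n-3$, its affected elements become $-1/2$ and $\theta\operatorname{fl}(q+\lambda+O(\theta^2))$. It remains to show that this last number does not depend on $\lambda$.

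Write $q=2^eh_1/h_2$ with positive integers $h_1,h_2<2^{\mathfrak p}$. A rounding boundary has the form $z=2^{e'}h$, where $h$ is odd and $2^{\mathfrak p}<h<2^{\mathfrak p+1}$. If $q/2\le z\le2q$, then $e\ge e'$, and $q/z=2^{e-e'}h_1/(h_2h)$ is a quotient of integers. These integers differ, because $h$ cannot divide the numerator. Thus

$$
|q-z|\ge z/(h_2h)\ge2^{-2\mathfrak p-2}q.
$$

By (15), no rounding boundary lies within $3n$ of $q$. The last element is therefore $\theta\operatorname{fl}(q)$ for both values of $\lambda$. ∎

In the first step of this example, the second guard zeroes the short row and the short column of the pivot, which leaves only a row exchange. The tiny right rotations that cause the growth in (14) are exactly those that the guard suppresses.

## 5 Conclusions and future work

Triangularization is not needed for the Kogbetliantz method to be relatively accurate on well-scaled matrices. Within the stated arithmetic model, the dynamic ordering with two guards suffices, and the guards change the proved linear convergence rate only by a constant factor. Exact diagonalization of every selected pivot does not suffice.

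Several questions remain. The exponents of $K$ come from adding worst cases over all steps, and should be reducible. The two-sided bound contains $\chi^2$, whereas the perturbation bound in Lemma 3.8 is linear in $\chi$. The proved number of steps grows with $\log\kappa_2(G)$, and termination is not claimed for singular inputs. A deflation rule, or guards that let several scales be processed at once, might remove both limitations. Complex and blocked variants have not been analyzed, and no numerical experiments are reported here.
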